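# Local Minima of One-Step and Fully Observed Point Feature SLAM Problems with Non-spherical Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

With spherical covariance matrices, point feature Simultaneous Localization and Mapping (SLAM) reduces to minimizing a sum of cosines of the robot orientations (Wang, Huang, Khosoussi, Frese, Dissanayake & Liu 2015). This paper asks how far from spherical the covariances can be before they create local minima of their own. Orientation odometry is not used. For noise-free one-step SLAM in 2D or 3D, with a non-degenerate set of common features, the true state is the only local minimum whenever every covariance has condition number $\kappa\le2$, and 2 cannot be increased. The same sharp threshold holds for any number of 2D poses, provided that every pose observes every feature, there is no odometry, and the covariances are within a factor $\kappa$ of spherical ones whose variance is a pose factor times a feature factor. In that setting, for $\kappa<2$ and arbitrary data, every local minimum costs at most $(3\kappa/(2-\kappa))^2$ times the optimum. Above the threshold, the number of local minima of noise-free 2D one-step SLAM remains bounded independently of the number of features, and its largest value is $\exp((\pi^2/4+o(1))\sqrt\kappa)$ as $\kappa\to\infty$. For arbitrary data, no such bound exists for any $\kappa>1$.

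*Key words:* SLAM; least squares; local minima; anisotropic noise.

## 1 Introduction

Most of what is known about the local minima of SLAM assumes spherical covariance matrices. Under this assumption, Huang, Lai, Frese & Dissanayake (2010) observed convergence from random initial values. Wang, Huang, Frese & Dissanayake (2013) proved that one-step SLAM has at most two minima. Wang et al. (2015) reduced $m$-step SLAM to a trigonometric function of $m$ orientations, whose form does not depend on the number of features. They regard laser data as approximately spherical and stereo data as far from it, and they leave the non-spherical case for future work.

That case is the usual one in practice. For two scans it gives the objective of Ohta & Kanatani (1998) and of Generalized-ICP (Segal, Haehnel & Thrun 2009). Holmes, Dümbgen & Barfoot (2024) exhibit a spurious minimum in stereo SLAM and study how anisotropy affects semidefinite relaxations. To our knowledge, it has not been determined how much anisotropy is needed to create a spurious minimum, or how many it can create.

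We answer these questions for the two problems defined in Section 2, neither of which uses orientation odometry.

(i) Noise-free one-step SLAM, in 2D or 3D, has a unique local minimum if all covariances have condition number at most 2. This is sharp (Theorem 1).

(ii) The threshold is again exactly 2 for fully observed 2D SLAM without odometry, for every number of poses, when anisotropy is measured as in Definition 2. Below the threshold, all local minima are within a constant factor of the optimum for arbitrary data, and there is only one if the noise is small (Theorem 2).

(iii) The largest number $N(\kappa)$ of local minima of noise-free 2D one-step SLAM is finite, and $\ln N(\kappa)\sim\frac{\pi^2}{4}\sqrt\kappa$ (Theorem 3). With noise, any anisotropy allows arbitrarily many minima (Proposition 1).

The closest results for many poses come from synchronization (Ling 2023, Rakoto Endor & Waldspurger 2024, McRae 2025). McRae's Theorem 2.2 excludes spurious minima of a Hermitian form in unit complex numbers when a preconditioned certificate matrix has condition number below 2. That is a different matrix from ours, and with non-spherical covariances the reduced objective is in general not a Hermitian form.

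We borrow from that literature the device of adding the second-order conditions along a complex direction and its rotation by $\pi/2$. Bounding a weighted least squares cost by an unweighted one is the majorization of Kiers (1997). Half-angle forms of the two-scan cost appear in Ohta & Kanatani (1998).

Section 2 states the problems and Section 3 eliminates the linear variables. Section 4 proves the threshold and Section 5 counts the minima. Section 6 contains the examples that establish sharpness, and Section 7 concludes.

*Notations:* $\mathrm j$ is the imaginary unit, $R(\phi)$ is the planar rotation by $\phi$, $\|e\|_C^2=e^TCe$, and $a_+=\max\{a,0\}$. The condition number of a positive definite matrix is the ratio of its extreme eigenvalues. Throughout, $\rho=(\kappa-1)/(\kappa+1)$.

## 2 Problem Formulation

Pose $r_i$, $0\le i\le m$, has position $X_{r_i}$ and rotation $R_i$, with $X_{r_0}=0$ and $R_0=I$. In 2D, $R_i=R(\phi_i)$. Feature $f_k$ has position $X_{f_k}$. Its observation $Z_k^i$ from $r_i$ has covariance $P_k^i\succ0$ in the frame of $r_i$. The maximum likelihood estimate minimizes

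$$F=\sum_{(i,k)}\big\|Z_k^i-R_i^T(X_{f_k}-X_{r_i})\big\|^2_{(P_k^i)^{-1}},\tag{1}$$

where the sum runs over the available observations. Data are *noise-free* if $F=0$ at the true state.

**Problem A (one-step SLAM).** Here $m=1$, in 2D or 3D. The position part of odometry may be included by adding $\|O-X_{r_1}\|^2_{P_O^{-1}}$. The features seen from both poses include two distinct points in 2D, or three non-collinear points in 3D.

**Problem B (fully observed $m$-step SLAM).** Here $m\ge1$ is arbitrary, in 2D. Every pose observes all $n$ features, which do not all coincide. There is no odometry.

Problem B is the least squares registration of $m+1$ point sets.

## 3 Alternative Formulation when Covariance Matrices are Non-spherical

### 3.1 Definition of $\kappa$-spherical problems

**Definition 1** *Problem A is $\kappa$-spherical if each of its covariance matrices has condition number at most $\kappa$.*

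**Definition 2** *Problem B is $\kappa$-spherical if there are positive numbers $w_i,\omega_k$ such that $w_i\omega_kI\preceq(P_k^i)^{-1}\preceq\kappa\,w_i\omega_kI$ for all $i,k$.*

**Remark 1** The principal axes may differ from one observation to the next. Definition 2 also restricts the sizes of the covariances. Section 6.3 shows that some such restriction is needed with three poses.

### 3.2 Alternative formulation

We use a standard fact about separable least squares (Golub & Pereyra 2003). Suppose a smooth function is a strictly convex quadratic in one group of variables. The minimizer over that group depends continuously on the other variables, so eliminating the group gives a bijection between local minima.

*Problem A.* Features seen only once drop out. Eliminating the others leaves

$$\sum_k\big\|Z_k^0-R_1Z_k^1-X_{r_1}\big\|^2_{(P_k^0+R_1P_k^1R_1^T)^{-1}}.\tag{2}$$

Odometry is one more term of (2), with $Z^0=O$, $Z^1=0$, $P^0=P_O$ and $P^1=0$.

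Let the data be noise-free, with true rotation $R^*$. Write $R_1=e^{\theta\Omega}R^*$, where $\Omega$ is skew-symmetric with spectral norm 1. In 2D take $\Omega=R(\pi/2)$. The $k$-th residual in (2) is $(I-e^{\theta\Omega})Z_k^0$ minus a free vector common to all $k$. Since $I-e^{\theta\Omega}=-2\sin(\theta/2)e^{\theta\Omega/2}\Omega$, eliminating that vector gives

$$f(\theta)=4\sin^2(\theta/2)\,g(\theta),\qquad g(\theta)=\min_c\sum_k\|u_k-c\|^2_{S_k(\theta)^{-1}},\tag{3}$$

where $u_k=\Omega Z_k^0$ and

$$S_k(\theta)=e^{-\theta\Omega/2}P_k^0e^{\theta\Omega/2}+e^{\theta\Omega/2}R^*P_k^1R^{*T}e^{-\theta\Omega/2}.\tag{4}$$

The $u_k$ are not all equal, so $g$ is smooth and positive. It is constant for spherical covariances.

*Problem B.* Identify the plane with $\mathbb C$. Let $\mathcal H=\{y\in\mathbb C^n:\sum_k\omega_ky_k=0\}$, with

$$(y,y')=\sum_k\omega_ky_k\overline{y'_k},\qquad \langle y,y'\rangle=\operatorname{Re}(y,y'),\qquad |y|^2=(y,y).$$

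Let $\mu\in\mathcal H$ be the map and $Y_i\in\mathcal H$ the $i$-th scan, each with its $\omega$-weighted centroid subtracted. Scale $F$ so that $\sum_iw_i=1$, and write $\mathbb E$ for the average over $i$ with weights $w_i$.

Eliminating the position of the map's centroid relative to each pose gives

$$\Phi(\mu,\phi)=\mathbb E\,\|e^{-\mathrm j\phi_i}\mu-Y_i\|^2_{W_i},\qquad I\preceq W_i\preceq\kappa I.\tag{5}$$

Here $W_i$ is a real-linear symmetric operator on $\mathcal H$ and $\|y\|_{W}^2=\langle y,Wy\rangle$. The bounds hold because the inequalities of Definition 2 survive minimization over a translation.

We let $\phi_0$ vary too, and identify points that differ by a common rotation of the map and all poses. A *rotation* of $y\in\mathcal H$ means $zy$ with $|z|=1$.

## 4 The Threshold for Spurious Minima is $\kappa=2$

### 4.1 One-step SLAM

**Lemma 1** *If $g>0$ and $g''\le g/2$ on $(0,2\pi)$, then $f=\sin^2(\theta/2)g$ has no local minimum in $(0,2\pi)$.*

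**Proof.** Direct differentiation gives

$$\left(\frac{f'}{\sin^4(\theta/2)}\right)'=\frac{\sin^2(\theta/2)\,(g''-g/2)-\frac32\cos^2(\theta/2)\,g}{\sin^4(\theta/2)}.$$

This is negative for $\theta\ne\pi$. Hence $f'/\sin^4(\theta/2)$ is strictly decreasing, and any zero of $f'$ is a strict maximum. □

**Lemma 2** *If $\kappa\le2$, each matrix $S=S_k$ in (4) satisfies $(S^{-1})''\preceq\frac12S^{-1}$.*

**Proof.** We have $S\big(\frac12S^{-1}-(S^{-1})''\big)S=S''+\frac12S-2S'S^{-1}S'$. By the Schur complement, the claim is equivalent to

$$\begin{bmatrix}S''+\frac12S&S'\\S'&\frac12S\end{bmatrix}\succeq0.$$

This condition is linear in $S$, so it suffices to treat each nonzero term of (4) separately.

For one such term, put $W=S^{-1}$ and scale so that $I\preceq W\preceq2I$. The matrix $\Pi=-\Omega^2$ is an orthogonal projector, and

$$y^TW''y=\tfrac12\|\Omega y\|_W^2-\tfrac12y^TW\Pi y .$$

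Write $y=p+q$ with $p=\Pi y$. We need $\|\Omega y\|_W^2\le(p+q)^TW(2p+q)$. The left side is at most $2|p|^2$. As $\|W-\frac32I\|\le\frac12$, the right side is at least

$$\tfrac32(2|p|^2+|q|^2)-\tfrac12\sqrt{(|p|^2+|q|^2)(4|p|^2+|q|^2)}.$$

The square root is at most $2|p|^2+3|q|^2$, so this expression is at least $2|p|^2$. □

**Theorem 1** *If Problem A is noise-free and $\kappa$-spherical with $\kappa\le2$, the true state is its only local minimum. For every $\kappa>2$ this fails for some instance, both in 2D and in 3D.*

**Proof.** Fix $\theta_0$, and freeze $c$ in (3) at its optimal value for $\theta_0$. The resulting function $\tilde g$ satisfies $\tilde g\ge g$, with equality at $\theta_0$. By Lemma 2,

$$g''(\theta_0)\le\tilde g''(\theta_0)\le\tfrac12g(\theta_0).$$

Every $R_1\ne R^*$ equals $e^{\theta\Omega}R^*$ for some $\Omega$ and some $\theta\in(0,2\pi)$. By Lemma 1, it is not a local minimum even along this curve. The counterexamples are in Section 6.1. □

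### 4.2 $m$-step SLAM

In this subsection $\kappa\le2$. Define

$$\Lambda=\frac{3\kappa}{1+\kappa}\in[\kappa,2],\qquad \gamma=\frac{2-\kappa}{1+\kappa}=\frac{1-3\rho}{2}\in[0,\tfrac12].$$

At a point $(\mu,\phi)$, put

$$y_i=e^{\mathrm j\phi_i}Y_i,\quad V_i=e^{\mathrm j\phi_i}W_ie^{-\mathrm j\phi_i},\quad d_i=\Lambda^{-1}V_i(y_i-\mu),\quad v_i=\mu+d_i .$$

The eigenvalues of $\Lambda V_i^{-1}$ lie in $[\frac32(1-\rho),\frac32(1+\rho)]$. Therefore

$$|y_i-\mu-\tfrac32d_i|\le\tfrac32\rho|d_i|,\qquad |y_i-\mu|\le2|d_i|.\tag{6}$$

**Lemma 3** *At a local minimum of $\Phi$, we have $\mathbb E\,d_i=0$, each $p_i=(v_i,\mu)$ is real and nonnegative, and*

$$\big(\mathbb E|(v_i,\nu)|\big)^2\le2|\mu|^2|\nu|^2-|(\mu,\nu)|^2\quad\text{for all }\nu\in\mathcal H.\tag{7}$$

**Proof.** Expand $\Phi(\mu+sh,\phi+st)$ in $s$, where $h\in\mathcal H$ and $t\in\mathbb R^{m+1}$. The coefficient of $s$ is $-2\Lambda\,\mathbb E\langle d_i,h-\mathrm jt_i\mu\rangle$. It vanishes for all $h,t$, so $\mathbb E\,d_i=0$ and $p_i$ is real.

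The coefficient of $s^2$ is

$$\mathbb E\Big[\|h-\mathrm jt_i\mu\|^2_{V_i}+\Lambda\langle d_i,\,2\mathrm jt_ih+t_i^2\mu\rangle\Big].\tag{8}$$

It is nonnegative, and $V_i\preceq\Lambda I$. Hence

$$\mathbb E\big[|h|^2+2t_i\operatorname{Im}(v_i,h)+t_i^2p_i\big]\ge0 .$$

It follows that $p_i\ge0$, and that $v_i=0$ whenever $p_i=0$. Minimize over $t$ and add the inequalities for $h$ and $\mathrm jh$. With the convention $0/0=0$, we get

$$\mathbb E\big[|(v_i,h)|^2/p_i\big]\le2|h|^2 .$$

If $\mu=0$, all $v_i$ vanish and (7) holds. Otherwise write $\nu=a\mu+h$ with $(h,\mu)=0$. Since $\mathbb E\,p_i=|\mu|^2$ and $\mathbb E(v_i,h)=0$,

$$\mathbb E\big[|(v_i,\nu)|^2/p_i\big]\le|a|^2|\mu|^2+2|h|^2 .$$

Multiplying by $\mathbb E\,p_i$ and applying Cauchy–Schwarz gives (7). □

The next lemma is the main step. It compares a local minimum with an arbitrary map, which each pose may rotate differently.

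**Lemma 4** *Let $\mu$ and $d_i$ satisfy the conclusions of Lemma 3. Let $\nu\in\mathcal H$, and let each $x_i$ be a rotation of $\nu$. Then*

$$\Delta:=\mathbb E|x_i-\mu-\tfrac32d_i|^2-\tfrac14\mathbb E|d_i|^2\ge0,$$

*and $\Delta>0$ unless $\mu$ is a rotation of $\nu$.*

**Proof.** If $\nu=0$, then $\Delta=|\mu|^2+2\mathbb E|d_i|^2$ and the claim is clear. Otherwise scale so that $|\nu|=1$, and rotate $\nu$ so that $\alpha=(\mu,\nu)\ge0$. Let $\perp$ denote projection onto the complex orthogonal complement of $\nu$, and put $\beta=|\mu^\perp|$. Then $\mu$ is a rotation of $\nu$ exactly when $(\alpha,\beta)=(1,0)$.

Put $u_i=(3v_i-\mu,\nu)$, so that $\mathbb E\,u_i=2\alpha$. Since $x_i-\mu-\frac32d_i=x_i-\frac12(3v_i-\mu)$ and $\mathbb E\,d_i=0$,

$$\Delta\ge1-\mathbb E|u_i|+\alpha^2+\beta^2+2\mathbb E|d_i|^2 .$$

Also $9\mathbb E|d_i|^2=\mathbb E|u_i|^2-4\alpha^2+9\mathbb E|d_i^\perp|^2$. Let $o_i$ be a point nearest to $u_i$ on the circle $|o|=\frac94$, and put

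$$\xi_i=(u_i-o_i)\nu+3d_i^\perp=3v_i-\mu-o_i\nu-2\mu^\perp .$$

Completing the square in $|u_i|$ gives

$$\tfrac92\Delta\ge\mathbb E|\xi_i|^2-T,\qquad T=\tfrac9{16}-\tfrac12\alpha^2-\tfrac92\beta^2.\tag{9}$$

If $T<0$, we are done. So assume $\alpha^2+9\beta^2\le\frac98$.

*Case 1: $\alpha\le0.32$.* By (7), $\mathbb E|u_i|\le\alpha+3\sqrt{\alpha^2+2\beta^2}$. Moreover $\frac94-\mathbb E|u_i|\le(\mathbb E|\xi_i|^2)^{1/2}$. If $\mathbb E|\xi_i|^2\le T$, then Cauchy–Schwarz gives

$$\tfrac94\le\alpha+2\sqrt{\tfrac94\alpha^2+\tfrac92\beta^2}+\sqrt T\le\alpha+\sqrt{5\big(\tfrac9{16}+\tfrac74\alpha^2\big)}<2.246,$$

a contradiction. Thus $\Delta>0$.

*Case 2: $\alpha>0.32$.* Put

$$b=2.8\beta+4(\alpha-1)_+,\qquad\lambda=\tfrac14(1-b),\qquad B=\alpha+3\beta^2/\alpha .$$

If $\alpha\le1$, then $\beta\le1/\sqrt8$. If $\alpha>1$, then $\alpha<1.061$ and $\beta<0.118$. In both situations $0\le b<1$, so $0<\lambda\le\frac14$.

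Since $\mathbb E(\xi_i,\nu)=2\alpha-\mathbb E\,o_i$,

$$\mathbb E|\xi_i|^2=\mathbb E\big[|\xi_i+\lambda\nu|^2+2\lambda\operatorname{Re}o_i\big]-\lambda^2-4\lambda\alpha.\tag{10}$$

We have $(\xi_i+\lambda\nu,\mu)=3p_i-\alpha(o_i+B-\lambda)$ with $p_i\ge0$. So the bracket in (10) is at least

$$\frac{\alpha^2}{|\mu|^2}\operatorname{dist}\big(o_i+B-\lambda,[0,\infty)\big)^2+2\lambda\operatorname{Re}o_i.\tag{11}$$

The identity $\operatorname{dist}(\zeta,[0,\infty))^2=|\zeta|^2-(\operatorname{Re}\zeta)_+^2$ shows that, on the circle $|o_i|=\frac94$, the expression (11) is a concave function of $\operatorname{Re}o_i$. Its minimum is therefore attained at $o_i=\pm\frac94$.

At $o_i=\frac94$ it is at least $\frac92\lambda$. The same is true at $o_i=-\frac94$, provided that

$$\tfrac94+\lambda-B\ge3\sqrt\lambda\,|\mu|/\alpha.\tag{12}$$

To verify (12), put $\sigma=\sqrt\lambda$. As $|\mu|/\alpha\le1+\beta^2/(2\alpha^2)$, it suffices to show

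$$(\tfrac32-\sigma)^2\ge\Gamma(\alpha):=\alpha+\frac{3\beta^2}{\alpha}+\frac{3\sigma\beta^2}{2\alpha^2}.$$

For $\alpha\ge1$, using $\beta\le1/\sqrt8$,

$$\Gamma(\alpha)\le\alpha+3.75\beta^2\le\alpha+1.4\beta\le1+\tfrac b2\le2-2\sigma\le(\tfrac32-\sigma)^2 .$$

For $0.32\le\alpha\le1$ and fixed $\beta$, the numbers $b$ and $\sigma$ do not depend on $\alpha$, and $\Gamma$ is convex. Only the endpoint $\alpha=0.32$ remains. There we use $\beta=b/2.8$, $b=1-4\sigma^2$ and $\sigma b^2=\frac12b^2\sqrt{1-b}\le0.144$ to get

$$\Gamma(0.32)\le0.32+1.2b^2+1.87\sigma b^2\le0.59+1.2b=1.79-4.8\sigma^2 .$$

This is less than $(\frac32-\sigma)^2$, because $5.8\sigma^2-3\sigma+0.46$ has negative discriminant. So (12) holds.

Now (10) gives $\mathbb E|\xi_i|^2\ge\frac92\lambda-\lambda^2-4\lambda\alpha$, which rearranges to

$$\mathbb E|\xi_i|^2-T\ge\tfrac92\big[(1-\alpha)^2+\beta^2\big]-\big(2(1-\alpha)+\tfrac b4\big)^2 .$$

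The quantity $2(1-\alpha)+\frac b4$ equals $2(1-\alpha)+0.7\beta$ if $\alpha\le1$, and $(1-\alpha)+0.7\beta$ otherwise. By Cauchy–Schwarz, its square is at most $4.49[(1-\alpha)^2+\beta^2]$. Hence (9) gives $\frac92\Delta\ge0.01[(1-\alpha)^2+\beta^2]$. □

**Theorem 2** *Let Problem B be $\kappa$-spherical, with any $m$ and $n$.*

*(a) If $\kappa\le2$ and the data are noise-free, the true state is the only local minimum.*

*(b) If $\kappa<2$, then for arbitrary data every local minimum satisfies*

$$F\le\Big(\frac{3\kappa}{2-\kappa}\Big)^2\min F .$$

*(c) Let $\kappa<2$. Let $\nu$ be the true centred map, and $\phi_i^*$ the true orientations. If*

$$|Y_i-e^{-\mathrm j\phi_i^*}\nu|\le\frac1{50}\Big(\frac{2-\kappa}{1+\kappa}\Big)^2|\nu|\quad\text{for every }i,$$

*there is exactly one local minimum.*

*(d) For every $\kappa>2$ and every $m\ge1$, some noise-free instance has a strict local minimum with $F>0$.*

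**Proof.** Let $(\mu,\phi)$ be a local minimum and $(\nu,\phi^*)$ any other point. Put

$$e_i=Y_i-e^{-\mathrm j\phi_i^*}\nu,\qquad\theta_i=\phi_i-\phi_i^*,\qquad x_i=e^{\mathrm j\theta_i}\nu,$$

so that $|y_i-x_i|=|e_i|$. Write $\|a\|=(\mathbb E|a_i|^2)^{1/2}$. Lemma 4 and (6) give

$$\tfrac12\|d\|\le\|x-\mu-\tfrac32d\|\le\|e\|+\tfrac32\rho\|d\|,\qquad\text{so}\qquad\gamma\|d\|\le\|e\|.\tag{13}$$

*(a)* Take the true state for $(\nu,\phi^*)$. Then $e=0$ and $\frac32\rho\le\frac12$, so (13) forces equality in Lemma 4. Thus $\mu$ is a rotation of $\nu$.

With $\mu$ fixed, write $e^{-\mathrm j\phi_i}\mu=e^{\mathrm j\theta}Y_i$. The $i$-th term of (5) is $4\sin^2(\theta/2)g(\theta)$, where $g=\|\mathrm je^{\mathrm j\theta/2}Y_i\|^2_{W_i}$. Here

$$g''=\tfrac12\big(\|e^{\mathrm j\theta/2}Y_i\|^2_{W_i}-g\big)\le\tfrac12g .$$

Lemma 1 gives $\theta\equiv0$. So $\Phi=0$, which holds only at the true state.

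*(b)* We have $\Phi(\mu,\phi)=\Lambda^2\mathbb E\langle d_i,V_i^{-1}d_i\rangle\le\Lambda^2\|d\|^2$ and $\Phi(\nu,\phi^*)\ge\|e\|^2$. Apply (13), noting that $\Lambda/\gamma=3\kappa/(2-\kappa)$.

*(c)* Scale so that $|\nu|=1$, and put $\epsilon=\gamma^2/50$. By (13) and (6),

$$\|x-\mu\|\le\epsilon+2\epsilon/\gamma\le2.5\epsilon/\gamma .$$

Choose the common rotation so that $(\mu,\nu)\ge0$. Then $|\mu-\nu|\le2.5\epsilon/\gamma\le0.025$, and $|y_i-e^{\mathrm j\theta_i}\mu|\le3\epsilon/\gamma$.

Next we bound each pose separately. Put $c=p_i/|\mu|^2\ge0$. For any rotation $x$ of $\mu$,

$$|x-\mu-\tfrac32d_i|^2-\tfrac14|d_i|^2\ge|\mu|^2\big(1-|3c-1|+2c^2-c\big)\ge0,$$

since the last bracket equals $2(c-1)^2$ or $2c(c+1)$. Taking $x=e^{\mathrm j\theta_i}\mu$ and using (6) gives $\gamma|d_i|\le3\epsilon/\gamma$. Hence $|y_i-\mu|\le6\epsilon/\gamma^2$ and

$$|x_i-\nu|\le7.5\epsilon/\gamma^2=0.15 .$$

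So $|\theta_i|\le0.24$ modulo $2\pi$. All local minima therefore have representatives in the convex set

$$\langle\mu,\mathrm j\nu\rangle=0,\qquad|\mu-\nu|\le0.025,\qquad|\theta_i|\le0.24 .$$

On this set, $\Lambda|d_i|\le2|y_i-\mu|\le0.54$. Directions within it satisfy $\langle h,\mathrm j\nu\rangle=0$, so $|\langle h,\mathrm j\mu\rangle|\le0.025|h|$. The second variation (8) is then at least

$$\mathbb E\big[|h|^2-1.13|t_i||h|+0.39t_i^2\big],$$

which is positive definite. So the set contains at most one stationary point. A global minimum exists because $\Phi$ is coercive in $\mu$.

*(d)* See Section 6.2. □

**Remark 2** Condition number 2 corresponds to error ellipses with axis ratio $\sqrt2$. The threshold is exact, but the constants in (b) and (c) have not been optimized.

## 5 The Number of Minima of One-step SLAM

This section concerns Problem A in 2D. Let $N(\kappa)$ be the supremum of the number of local minima over all noise-free $\kappa$-spherical instances, with any number of features. Theorem 1 says that $N(\kappa)=1$ exactly when $\kappa\le2$. For $\kappa>1$, define

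$$\tau=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Then $\cosh\tau=1/\rho$ and $\tau\ge2/\sqrt\kappa$, and $\tau\sqrt\kappa\to2$ as $\kappa\to\infty$.

### 5.1 Positive real representation

**Lemma 5** *The function $g$ in (3) extends to a $2\pi$-periodic holomorphic function with positive real part on the strip $|\operatorname{Im}\theta|<\tau$.*

**Proof.** In 2D, (4) has the form $S_k=s_kI+K_k(\theta)$. The matrix $K_k$ is a linear combination of $\cos\theta$ and $\sin\theta$ with real symmetric coefficients, and $\|K_k\|\le\rho s_k$ for real $\theta$. Hence

$$S_k(a+\mathrm jb)=s_kI+K_k(a)\cosh b+\mathrm jK_k'(a)\sinh b$$

has positive definite Hermitian part for $|b|<\tau$. So do $S_k^{-1}$ and $\sum_kS_k^{-1}$.

Thus $c=(\sum_kS_k^{-1})^{-1}\sum_kS_k^{-1}u_k$ is holomorphic, and so is $g=\sum_k(u_k-c)^TS_k^{-1}(u_k-c)$. Since $\sum_kS_k^{-1}(u_k-c)=0$ and the $u_k$ are real, the transpose can be replaced by the conjugate transpose. This gives $\operatorname{Re}g>0$. □

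There is a partial converse. Write $\hat g(l)$ for the Fourier coefficients of $g$.

**Lemma 6** *Let $g$ be real, continuous and $2\pi$-periodic, with*

$$\sum_{l\in\mathbb Z}(e^{|l|\tau}-1)|\hat g(l)|<\min g.\tag{14}$$

*Then $g$ is a uniform limit of functions (3) of noise-free $\kappa$-spherical instances.*

**Proof.** Let the true relative pose be the identity, and put

$$D_a=\begin{bmatrix}\cos a&\sin a\\\sin a&-\cos a\end{bmatrix}.$$

Take a pair of features with $u=\pm(s,0)^T$. Give both the covariances $P^0=\frac12(I-\rho D_a)$ and $P^1=\frac12(I-\rho D_{-a})$, which have condition number $\kappa$. Then (4) becomes $S=I-\rho\cos(\theta-a)D_0$.

For any collection of such pairs, $c=0$ is optimal by symmetry. Each pair contributes

$$\frac{2s^2}{1-\rho\cos(\theta-a)}=2s^2\coth\tau\sum_le^{-|l|\tau}e^{\mathrm jl(\theta-a)} .$$

So every finite positive combination of translates of the Poisson kernel $\sum_le^{-|l|\tau}e^{\mathrm jl\theta}$ is realized.

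By (14), the function with Fourier coefficients $e^{|l|\tau}\hat g(l)$ is continuous and positive. Its convolution with the kernel is $g$, and the Riemann sums of this convolution converge uniformly. □

### 5.2 Noise-free data

**Theorem 3** *$N(\kappa)$ is finite for every $\kappa$. As $\kappa\to\infty$,*

$$N(\kappa)=O\big(e^{\pi^2\sqrt\kappa/4}\ln\kappa\big)\qquad\text{and}\qquad\frac{\ln N(\kappa)}{\sqrt\kappa}\to\frac{\pi^2}4 .$$

**Proof.** *Upper bound.* Let $\kappa>1$ and $\tau_0=\tau/(1+\tau)$. A holomorphic function with positive real part on a disc of radius $r$ satisfies $|g'|\le2\operatorname{Re}g/r$ at the centre. By Lemma 5, the function

$$\Psi=\frac{f'}{2g}=\sin\theta+(1-\cos\theta)\frac{g'}g$$

is therefore bounded on $|\operatorname{Im}\theta|<\tau_0$ by

$$A=\cosh\tau+\frac{2(1+\cosh\tau)}{\tau-\tau_0}.$$

Also $\Psi(0)=0$ and $\Psi'(0)=1$.

The map $\zeta=\tanh(\pi\theta/4\tau_0)$ takes this strip conformally onto the unit disc. Suppose $f'$ has $Z$ distinct zeros in $(-\pi,\pi]\setminus\{0\}$. Their images have modulus at most $\tanh(\pi^2/4\tau_0)$. Dividing $\Psi$ by the Blaschke factors of these zeros and of the origin gives

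$$\frac{4\tau_0}\pi\le A\tanh^Z\!\Big(\frac{\pi^2}{4\tau_0}\Big).$$

Since $\ln\coth x\ge2e^{-2x}$,

$$Z\le\tfrac12e^{\pi^2/(2\tau_0)}\ln\frac{\pi A}{4\tau_0}.$$

This bound depends only on $\kappa$. Finally, $1/\tau_0\le1+\sqrt\kappa/2$, and $A=O(\kappa)$ as $\kappa\to\infty$.

*Lower bound.* Fix $\eta\in(0,1)$ and let $\tau\to0$. Put

$$\tau_1=(1+\eta)\tau,\quad\lambda=\frac\pi{4\tau_1},\quad L=\big\lfloor e^{2\lambda(\pi-3\eta)}\big\rfloor,\quad M=\lfloor\tau^{-1/3}\rfloor .$$

Choose distinct $s_1,\dots,s_L\in(0,\eta)$ and define

$$H(\theta)=\prod_{l\in\mathbb Z}\tanh^2\big(\lambda(\theta-\pi-2\pi l)\big),\qquad G(\theta)=\prod_{l=1}^LH(\theta-s_l)H(\theta+s_l).$$

Both functions are even and $2\pi$-periodic. They are holomorphic and bounded by 1 on the strip $|\operatorname{Im}\theta|\le\tau_1$. On the real circle, $G\ge0$, and $G$ vanishes exactly at the points $\pi\pm s_l$.

We use two elementary bounds. First, $|1-\tanh^2z|\le4e^{-2|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le\pi/4$. Second, $|1-\prod a_l|\le\sum|1-a_l|$ when all $|a_l|\le1$. For small $\tau$, they give $|1-H|\le9e^{-2\lambda(\pi-2\eta)}$ on the part of the strip where $|\operatorname{Re}\theta|\le2\eta$. Hence

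$$|1-G(\theta)|\le18e^{-2\lambda\eta}\quad\text{for }|\operatorname{Re}\theta|\le\eta,\ |\operatorname{Im}\theta|\le\tau_1.\tag{15}$$

In particular, $G(0)\ge\frac12$ for small $\tau$.

Define $g=g_0+g_1$ by

$$g_0=\frac{1-\cos^{2M}(\theta/2)}{1-\cos\theta},\qquad g_1=\frac{\cos^{2M}(\theta/2)\,\big(1-G(\theta)/G(0)\big)}{1-\cos\theta}.$$

We verify (14) for small $\tau$.

The function $g_0=\frac12\sum_{l=0}^{M-1}\cos^{2l}(\theta/2)$ is at least $\frac12$. It has degree below $M$, and its Fourier coefficients are nonnegative with sum $M/2$. Its contribution to the left side of (14) is at most $(e^{M\tau}-1)M/2$, which tends to zero.

The function $g_1$ is holomorphic on the strip, because $G$ is even and periodic. On the lines $\theta=a\pm\mathrm j\tau_1$,

$$|1-\cos\theta|\ge\tau^2/2,\qquad|\cos(\theta/2)|^2=\cos^2(a/2)+\sinh^2(\tau_1/2).$$

For $|a|\le\eta$, the factor $|\cos(\theta/2)|^{2M}$ is bounded and (15) applies. For $\eta\le|a|\le\pi$, that factor is at most $q^M$ for a fixed $q<1$, while $|1-G/G(0)|\le3$. So the supremum $\epsilon$ of $|g_1|$ on these lines satisfies

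$$\epsilon=O\big(\tau^{-2}(e^{-2\lambda\eta}+q^M)\big),$$

which is smaller than every power of $\tau$. Shifting the contour gives $|\hat g_1(l)|\le\epsilon e^{-|l|\tau_1}$. Thus

$$\sum_le^{|l|\tau}|\hat g_1(l)|\le\epsilon\coth(\eta\tau/2)\to0 .$$

This also shows that $\min g\ge\frac12-o(1)$, so (14) holds.

The corresponding objective is

$$f=2(1-\cos\theta)g=2-2\cos^{2M}(\theta/2)\,G(\theta)/G(0).$$

It equals 2 at the $2L+1$ points $\pi$ and $\pi\pm s_l$, and is less than 2 on every arc between them. Any sufficiently close uniform approximation has a local minimum inside each arc. By Lemma 6, $N(\kappa)\ge2L+1$. Therefore

$$\liminf_{\kappa\to\infty}\frac{\ln N(\kappa)}{\sqrt\kappa}\ge\frac{\pi(\pi-3\eta)}{4(1+\eta)} .$$

Letting $\eta\to0$ completes the proof. □

**Remark 3** Theorem 3 is a worst-case statement. The construction uses very many features, and most of its minima are extremely shallow.

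### 5.3 Noisy data

With spherical covariances, the reduced one-step objective is a sinusoid for all data. It has a single minimum unless it is constant. No bound on the number of minima survives any relaxation of sphericity.

**Proposition 1** *For every $\kappa>1$ and every positive integer $L$, some $\kappa$-spherical 2D instance of Problem A with noisy data has at least $L$ local minima.*

**Proof.** The function $g=1+\epsilon\cos L\theta$ satisfies (14) when $0<\epsilon<e^{-L\tau}$. Approximate it as in Lemma 6.

Add two features with $P^0=P^1=\frac12I$, $Z^0=\pm x$ and $Z^1=\mp x$, where $|x|^2=\frac12$. The optimal translation is still zero by symmetry, and these features contribute $2(1+\cos\theta)$ to (2). The reduced objective is then arbitrarily close to

$$4+2\epsilon(1-\cos\theta)\cos L\theta .$$

This function is at least 4 at even multiples of $\pi/L$ and less than 4 at odd multiples. So a close enough approximation has at least $L$ local minima. □

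## 6 Examples

### 6.1 One step with $\kappa>2$

Let $e_1,e_2,e_3$ be the coordinate vectors, and let the true relative pose be the identity. Place features at $\pm e_1$ and $\pm e_3$, with

$$P^0_k=I/w,\qquad(P^1_k)^{-1}=\operatorname{diag}(1,\kappa,\kappa),\qquad w>\kappa/(\kappa-2).$$

The optimal translation is zero, and (2) becomes

$$2\|R_1^Te_1-e_1\|^2_W+2\|R_1^Te_3-e_3\|^2_W,$$

where $W=\operatorname{diag}(a,b,b)$ and $b/a=\kappa(w+1)/(w+\kappa)>2$.

With $y=e_1^TR_1e_1$, the first term is $2a(1-y)^2+2b(1-y^2)$. Its derivative at $y=-1$ is $4(b-2a)>0$. The second term vanishes exactly when $R_1e_3=e_3$. So the half turn about $e_3$ is a strict local minimum with positive cost. Deleting the third coordinate and the features $\pm e_3$ gives a 2D example.

In this example, the number 2 is the classical evolute condition for an ellipse. Theorems 1 and 2 show that no other arrangement of features, poses or error ellipses in Problems A and B does worse.

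### 6.2 $m$ steps with $\kappa>2$

Place all poses at the origin with zero orientation, and two features at $\pm(1,0)^T$. Let $P_k^i=(m/w)I$ for $i<m$ and $(P_k^m)^{-1}=\operatorname{diag}(1,\kappa)$, with $w>\kappa/(\kappa-2)$.

Write the centred map as $\pm z$ with $z=(z_1,z_2)^T$, and fix the common rotation by $\phi_m=0$. For $z\ne0$, the other orientations have unique minimizers that depend smoothly on $z$. Substituting them leaves a positive multiple of

$$w(|z|-1)^2+(z_1-1)^2+\kappa z_2^2 .$$

This is stationary at $z=(-\frac{w-1}{w+1},0)^T$, where its value is positive and its Hessian is

$$2\operatorname{diag}\Big(w+1,\ \kappa-\frac{2w}{w-1}\Big)\succ0 .$$

This proves Theorem 2(d).

### 6.3 Why Definition 2 restricts the sizes of the covariances

Let three poses observe the vertices $f_0,f_1,f_2$ of a non-degenerate triangle without noise. Give $Z_k^i$ the information matrix $I$ for $k\ne i$, and $\epsilon I$ for $k=i$.

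At $\epsilon=0$, each pose constrains only one side length, so the mirror image of the triangle also fits exactly. The Hessian there is positive definite, because a triangle is infinitesimally rigid. By the implicit function theorem, a spurious strict local minimum persists for small $\epsilon>0$, although every covariance is spherical.

## 7 Conclusions and Future Works

For noise-free one-step SLAM in 2D or 3D, and for noise-free fully observed 2D SLAM under Definition 2, anisotropy can create a spurious minimum exactly when $\kappa>2$. In the fully observed problem with $\kappa<2$, every local minimum is within a constant factor of the optimum, however many poses and features there are. In noise-free 2D one-step SLAM, the worst-case number of minima is exponential in the axis ratio $\sqrt\kappa$ of the error ellipses, with rate $\pi^2/4$.

Orientation odometry, partial visibility with several steps, and several steps in 3D are not covered. The exact threshold for the last of these, and the largest noise level for which Theorem 2(c) remains true, are left open.
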